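# Integrative weights versus monotone penalties: exact worst-case exponents for selection among collinear exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical integrative group LASSO (HiGLASSO) uses a penalty that rises and then falls back to zero. Its sparsistency theorem assumes a well-conditioned design, although environmental exposures are often nearly collinear. We determine how much collinearity this penalty tolerates and how much is lost by using a monotone one. Consider a fixed standardized design of fixed dimension, Gaussian errors, at most $s\ge2$ active exposures out of at least $2s$, and nonzero effects of size at least $\mu$. Uniformly consistent selection is possible exactly when $n\mu^2\kappa^2\to\infty$, where $\kappa$ is a separation constant of the design. Given $s$ and $\mu$, the integrative penalty attains this limit when applied directly to the effects. Our main result concerns global minimizers for penalties that are nondecreasing in the effect sizes and symmetric in the exposures, such as the LASSO, SCAD, elastic net, VANISH and best subset selection. In the worst case, the best of these requires $n\mu^2$ of order $\kappa^{-2L}$. Here $L=\lceil\log_2(s+2)\rceil$ for main effects alone, and $L=s(s+1)/2+1$ with pairwise interactions. Both exponents are exact, and the lower bound allows the penalty to be chosen after seeing the data. We also construct a singular design and a parameter value at which HiGLASSO itself, minimized over a bounded set, selects consistently while no monotone penalty does.

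## 1 Introduction

Pollutants that share a source or a metabolic pathway tend to be measured at closely related levels. The LIFECODES analysis of Boss et al. [1], for instance, includes several metabolites of one phthalate together with a summed measure. Pairwise interactions create further near dependencies among the columns of the design. Methods for exposure mixtures must therefore select terms under substantial collinearity.

Boss et al. proposed HiGLASSO for selecting main effects and interactions in such studies. It combines the multiplicative parametrization of Choi, Li and Zhu [2] with the integrative weights of Pan and Zhao [3], under which a block $v$ of coefficients is charged
$$\rho(v)=\lambda\exp(-\|v\|_\infty/\sigma)\,\|v\|_2 .\tag{1}$$
The sparsistency theorem in [1] holds the dimension fixed and keeps the eigenvalues of the Gram matrix away from zero. High collinearity is left there as a problem for future work.

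The weights in (1) were introduced to avoid a pilot estimate. They have a second consequence: a small nonzero effect can cost more than a large one. Under collinearity, large true effects may be imitated by small effects of other exposures. A penalty that increases with effect size cannot object to such an imitation, whereas (1) can. We quantify this difference for standardized fixed designs, Gaussian errors and at most $s$ active exposures.

We first show that a variant of HiGLASSO, given $s$ and the minimum effect size, tolerates as much collinearity as any procedure in fixed dimension (Theorem 1). We then find the exact worst-case cost of monotonicity (Theorems 2 and 3). If the optimal procedure needs $n_*$ observations for effects of unit size, the best monotone penalty needs at most order $n_*^L$, and on some designs it needs that many. The exponent $L$ is logarithmic in $s$ for main effects and quadratic in $s$ with interactions. For five active exposures, the number used in the simulations of [1], the exponents are 3 and 16.

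Section 2 reviews related work. Section 3 gives the formulation and the upper bounds. Section 4 constructs the least favorable designs, and Section 5 applies the construction to HiGLASSO in its original parametrization. Section 6 discusses the scope of the results.

## 2 Review of existing results on selection under collinearity

### 2.1 Results for monotone penalties

**Best subset selection.** Exhaustive search is the usual statistical benchmark for support recovery [4]. Guo, Zhu and Fan [5] describe its success through an identifiability margin, which measures how well a wrong model approximates the true mean. They also note cases in which the LASSO succeeds and best subset selection fails. A lower bound for best subset selection therefore does not automatically extend to other penalties.

**Separable penalties.** Zhang, Wainwright and Jordan [6] prove lower bounds for a broad class of coordinate-separable penalties. Their bounds concern the prediction error of local minimizers. Ours concern the support of global minimizers and do not require separability.

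### 2.2 Methods that exclude small coefficients

**Graphlet screening.** Ji and Jin [7] and Jin, Zhang and Zhang [8] show that $L_0$ penalization can miss the optimal Hamming rate for rare and weak signals. The cleaning step in [8] requires each nonzero coefficient to exceed a threshold.

**KL-BSS.** The closest earlier work is that of Gao, Tai and Aragam [9]. They add to the best subset score a term that charges coefficients below the minimum signal size. For Gaussian random designs, they obtain a weaker eigenvalue condition than best subset selection requires, and they prove minimax optimality over structural equation models. In their introductory example the two conditions differ by an unbounded factor, equal to the ratio of the two predictors' variances.

The benefit of excluding small coefficients is thus known from [8, 9], and Theorem 1 adapts that idea to (1). The new results are a bound on this benefit that holds for every standardized design, and matching designs that defeat all monotone penalties at once. We are not aware of an earlier determination of either exponent.

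## 3 Integrative and monotone penalties

### 3.1 Formulation

There are $S$ exposures. In the *additive model*, the terms are the singletons $\{j\}$. In the *interaction model*, they are the singletons and the pairs $\{j,k\}$. We observe
$$y=\sum_a X_a\theta^*_a+\epsilon,\qquad \epsilon\sim N(0,I_n).$$
The design is fixed. Each block $X_a$ has at most $m$ columns and satisfies $X_a^\top X_a=nI$, as after the preprocessing in [1]. Write $Z=X/\sqrt n$ and $|v_a|=\|v_a\|_\infty$. Unmarked norms are Euclidean, and the support of a vector is its set of nonzero blocks.

Fix $s$ with $2\le s\le S/2$. Let $\mathcal F$ be the family of sets of terms that together involve at most $s$ exposures, and let
$$\Theta(\mu)=\{\theta:\ \operatorname{supp}\theta\in\mathcal F,\ |\theta_a|\ge\mu\text{ for all }a\in\operatorname{supp}\theta\}.$$
The *separation constant* of the design is
$$\kappa=\inf\{\|Z(\theta-\theta')\|:\ \theta,\theta'\in\Theta(1),\ \operatorname{supp}\theta\ne\operatorname{supp}\theta'\}\in[0,1].$$
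Let $N$ be the largest size of a member of $\mathcal F$. Table 1 gives $N$ and defines $L$.

| Model | $N$ | $L$ | $L$ for $s=2,\dots,7$ |
|---|---|---|---|
| Additive | $s$ | $\lceil\log_2(s+2)\rceil$ | 2, 3, 3, 3, 3, 4 |
| Interaction | $s(s+1)/2$ | $s(s+1)/2+1$ | 4, 7, 11, 16, 22, 29 |

*Table 1: Model sizes and exponents.*

For an error level $\alpha\in(0,1)$, put
$$\Delta=\sqrt{2mN}+\sqrt{2\log\left\{\tbinom Ss/\alpha\right\}}.$$

Write $\theta'\preceq\theta$ if some permutation $\pi$ of the exposures satisfies $\|\theta'_{\pi(a)}\|\le\|\theta_a\|$ for every term $a$. A penalty with values in $[0,\infty]$, finite at zero, is **monotone** if
$$\theta'\preceq\theta\quad\Longrightarrow\quad\operatorname{Pen}(\theta')\le\operatorname{Pen}(\theta).$$
Its estimators are the global minimizers of $\frac12\|y-X\theta\|^2+\operatorname{Pen}(\theta)$.

This class contains the LASSO, group LASSO, bridge, elastic net, SCAD, MCP and $L_0$ penalties, with separate tuning for main effects and interactions if desired. It contains VANISH [10] and the convex form of hierNet [11]. It is also closed under adding the constraint $\operatorname{supp}\theta\in\mathcal F$.

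### 3.2 Sparsistency at the limit of identifiability

Define the *integrative estimator* as a global minimizer of
$$\tfrac12\|y-X\theta\|^2+\sum_a\rho(\theta_a)\quad\text{subject to }\operatorname{supp}\theta\in\mathcal F.\tag{2}$$
Unlike HiGLASSO, (2) caps the number of exposures and penalizes the interaction coefficients directly. We return to the original parametrization in Section 5.

**Theorem 1** (Limit for all procedures): For every design as in Section 3.1, the following hold.

(a) Every selection rule $\hat{\mathcal P}$ satisfies
$$\sup_{\theta^*\in\Theta(\mu)}P(\hat{\mathcal P}\ne\operatorname{supp}\theta^*)\ge\Phi(-\sqrt n\,\mu\kappa/2),$$
where $\Phi$ is the standard normal distribution function.

(b) Suppose that $\sqrt n\,\mu\kappa>12\Delta$, $\lambda\ge20\Delta^3\sqrt n$ and $\sigma=\mu/\{2\log(\lambda\mu)\}$. Then (2) has a minimizer. For each $\theta^*\in\Theta(\mu)$, with probability at least $1-\alpha$, all minimizers have the support of $\theta^*$.

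*Proof:* See Web Appendix A.2.

Let $S$ and $m$ be fixed, and let the design and $\mu$ vary with $n$. Letting $\alpha\to0$ slowly shows that (2) is uniformly selection consistent whenever $n\mu^2\kappa^2\to\infty$, for any $\lambda$ with $\lambda/\sqrt n\to\infty$ and the stated $\sigma$. By part (a), no procedure is uniformly consistent under a weaker condition on the design.

### 3.3 An upper bound on the cost of monotonicity

Best subset selection must separate $\theta^*$ from competitors with arbitrarily small coefficients, which do not enter the definition of $\kappa$. Its performance is nevertheless controlled by a power of $\kappa$.

**Theorem 2** (Upper bound): For every design as in Section 3.1, suppose that
$$\sqrt n\,\mu\,\kappa^L\ge4\Delta\sqrt N\,(2s\sqrt m)^{L-1}.$$
Then for each $\theta^*\in\Theta(\mu)$, with probability at least $1-\alpha$, every minimizer of
$$\tfrac12\|y-X\theta\|^2+\Delta^2|\operatorname{supp}\theta|\quad\text{subject to }\operatorname{supp}\theta\in\mathcal F$$
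has the support of $\theta^*$.

*Proof:* See Web Appendix A.3.

The proof deletes small blocks from the difference of two coefficient vectors, losing one factor of $\kappa$ per round. In the additive model, deleting $t$ blocks makes room for $t$ more to be shared by the two supports, and shared blocks may differ by any amount. The number of deleted blocks therefore doubles in each round. In the interaction model, blocks are deleted one at a time. The next section shows that neither count can be reduced.

## 4 Least favorable designs

### 4.1 Design setting

All groups in this section have size one. Let $(x_2,\dots,x_S,\xi)$ range over the full factorial
$$\{0,\pm1/(2s)\}^{S-1}\times\{\pm1\},$$
which has $n_0=2\cdot3^{S-1}$ rows, and replicate it to obtain $n$ rows. Let $E$ denote the average over rows. We identify a function of the rows with its vector of values divided by $\sqrt n$, so that $\langle f,g\rangle=E(fg)$. The column $Z_a$ is the product $\phi_a=\prod_{j\in a}x_j$, centered and scaled to unit variance. It remains to define $x_1$.

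Let $A$ be the set of terms contained in $\{1,\dots,s\}$. Let $B=\{b_1,\dots,b_N\}$ be the set of terms contained in $\{s+1,\dots,2s\}$. Order $B$ so that $b_N=\{s+1\}$ and, in the interaction model, $b_{N-1}$ is a pair. For $\delta\in(0,1]$ and $1\le t\le N$, set
$$r_t=\begin{cases}\delta^{\max\{1,\ L-1-\lfloor\log_2t\rfloor\}}&\text{in the additive model},\\ \delta^{L-t}&\text{in the interaction model}.\end{cases}$$
In both cases $\delta^{L-1}=r_1\le\dots\le r_N=\delta$. For a small constant $h>0$ and $0\le\omega\le h^2\delta^2$, put
$$W=h\sum_{t=1}^Nr_tZ_{b_t}+\omega\xi .$$

In the additive model, let $x_1=W-\sum_{j=2}^sx_j$. In the interaction model, let
$$x_1=\frac{d_0-H+W}{D}-1,\qquad D=1+\sum_{j=2}^sx_j,\qquad H=\sum_{2\le j<k\le s}x_jx_k,$$
where $d_0$ solves $E\{(d_0-H)/D\}=1$. This is well defined because $D\ge1/2$. In both models $Ex_1=0$ and
$$\sum_{a\in A}\phi_a=W+\text{constant}.\tag{3}$$

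Thus effects of order one on $A$ are imitated, up to an error $\omega$, by small effects on $B$. The sizes $r_t$ are spaced so that a competitor without small coefficients cannot imitate them nearly as well.

### 4.2 Results

**Theorem 3** (Matching lower bound): In either model there are constants $c,C>0$, depending only on $S$, with the following property. For every $\delta\in(0,1]$, one can choose $h$ and $\omega$ in Section 4.1 so that, for every multiple $n$ of $n_0$:

(a) $c\delta\le\kappa\le C\delta$, and the smallest eigenvalue of $X^\top X/n$ lies in $[c\delta^{2L},C\delta^{2L}]$.

(b) If $n\mu^2\le c\delta^{-2L}$, there are $\theta^*\in\Theta(\mu)$ with support $A$ and an event of probability at least $2/5$ on which no monotone penalty has an estimator with support $A$.

*Proof:* See Web Appendix B.

The event in (b) is the same for all monotone penalties. The conclusion therefore holds for cross-validated tuning, and even when the whole penalty is chosen with knowledge of $X$, $y$ and $\theta^*$. The support $A$ obeys strong heredity, since it contains both main effects of each of its interactions.

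Fix $S$, $m$ and an error level $\alpha<2/5$. By Theorem 1, the optimal procedure needs $n\mu^2$ of order $\kappa^{-2}$. By Theorems 2 and 3, the best monotone penalty needs order $\kappa^{-2L}$ in the worst case. Since $L$ is unbounded in $s$, no single power relates the two requirements for all $s$.

The construction also shows how far the eigenvalue condition of [1] is from being necessary. With $\mu$ fixed and $\delta=n^{-1/2}\log n$, the estimator (2) is uniformly selection consistent although the smallest eigenvalue is of order $n^{-L}(\log n)^{2L}$.

## 5 Application to the HiGLASSO estimator

HiGLASSO writes $\theta_{\{j\}}=\beta_j$ and $\theta_{\{j,k\}}=\eta_{jk}\beta_j\beta_k$. For groups of size one and equal tuning parameters, its criterion is
$$\tfrac12\Big\|y-\sum_jX_j\beta_j-\sum_{j<k}X_{jk}\eta_{jk}\beta_j\beta_k\Big\|^2+\sum_j\rho(\beta_j)+\sum_{j<k}\rho(\eta_{jk}).\tag{4}$$
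Sending $\beta_j\to0$ with a nonzero interaction held fixed sends both $\rho(\beta_j)$ and $\rho(\eta_{jk})$ to zero. The theorem in [1] assumes that the estimator is bounded. We impose a bound explicitly and minimize (4) over $\|(\beta,\eta)\|\le U$. With such a bound, the advantage over monotone penalties can persist at every large sample size.

**Theorem 4** (HiGLASSO on a singular design): There are $\mu_0,U_0>0$, depending only on $S$, such that the following holds for every $U\ge U_0$. There exist an interaction design of Section 4.1 with a singular Gram matrix and a vector $\theta^*\in\Theta(\mu_0)$ with support $A$, both fixed as $n\to\infty$ through multiples of $n_0$, for which:

(a) If $\lambda/\sqrt n\to\infty$ and $\sigma=\mu_0/(2\log\lambda)$, then with probability tending to one, every minimizer of (4) over $\|(\beta,\eta)\|\le U$ selects exactly $A$.

(b) For all large $n$, with probability at least $2/5$, no monotone penalty has an estimator with support $A$.

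*Proof:* See Web Appendix B.4.

The tuning in (a) is compatible with the conditions of [1]. In this example the mean has several exact representations, and the true one is identified by the lower and upper bounds on the effect sizes.

## 6 Discussion

Integrative weights can do something that no monotone penalty can do, however it is shaped or tuned. They reject a wrong model because its coefficients are too small. For standardized designs of fixed dimension, the worst-case value of this ability is exactly the exponent $L$ in Table 1.

The results concern global minimizers and give no computational guarantee. The estimator (2) uses $s$ and $\mu$. The least favorable designs are fixed designs with linear bases, and we have not optimized the dependence of the constants on $S$ and $m$. The lower bound does not cover term-specific weights, as in the adaptive LASSO, or the multiplicative penalty of [2]. Some restriction of this kind is necessary, because data-dependent weights in $\{0,\infty\}$ can reproduce any selection rule. It remains open whether an efficient algorithm can retain the advantage of (2) on a useful class of collinear designs.

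## References

[1] J. Boss, A. Rix, Y.-H. Chen, N. N. Narisetty, Z. Wu, K. K. Ferguson, T. F. McElrath, J. D. Meeker and B. Mukherjee. A hierarchical integrative group LASSO (HiGLASSO) framework for analyzing environmental mixtures. arXiv:2003.12844, 2020.

[2] N. H. Choi, W. Li and J. Zhu. Variable selection with the strong heredity constraint and its oracle property. *Journal of the American Statistical Association*, 105, 2010.

[3] Q. Pan and Y. Zhao. Integrative weighted group lasso and generalized local quadratic approximation. *Computational Statistics & Data Analysis*, 104, 2016.

[4] M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, 55, 2009.

[5] Y. Guo, Z. Zhu and J. Fan. Best subset selection is robust against design dependence. arXiv:2007.01478, 2020.

[6] Y. Zhang, M. J. Wainwright and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11, 2017.

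[7] P. Ji and J. Jin. UPS delivers optimal phase diagram in high-dimensional variable selection. *Annals of Statistics*, 40, 2012.

[8] J. Jin, C.-H. Zhang and Q. Zhang. Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, 15, 2014.

[9] M. Gao, W. M. Tai and B. Aragam. KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models. arXiv:2306.02244.

[10] P. Radchenko and G. M. James. Variable selection using adaptive nonlinear interaction structures in high dimensions. *Journal of the American Statistical Association*, 105, 2010.

[11] J. Bien, J. Taylor and R. Tibshirani. A lasso for hierarchical interactions. *Annals of Statistics*, 41, 2013.

## Web Appendix A: Proof details for general designs

### A.1. Preliminaries

The constant $\kappa$ is the largest number such that
$$\|Zv\|\ge\kappa\min_{a\in\mathcal P\triangle\mathcal Q}|v_a|\tag{5}$$
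for all distinct $\mathcal P,\mathcal Q\in\mathcal F$ and all $v$ supported in $\mathcal P\cup\mathcal Q$.

To verify (5), we may assume that the minimum is positive and scale it to one. Put $\theta=v$ on $\mathcal P\setminus\mathcal Q$ and $\theta'=-v$ on $\mathcal Q\setminus\mathcal P$. On $\mathcal P\cap\mathcal Q$, choose $\theta'_a$ with $|\theta'_a|\ge1+|v_a|$ and put $\theta_a=\theta'_a+v_a$. With all other blocks zero, $\theta,\theta'\in\Theta(1)$ have supports $\mathcal P,\mathcal Q$ and difference $v$. Conversely, every difference in the definition of $\kappa$ has blocks of size at least one on the symmetric difference of the supports.

Now let $\mathcal P=\operatorname{supp}\theta^*$, and let $\Pi_{\mathcal Q}$ be the projection onto the column space of $X_{\mathcal Q}$. The family $\mathcal F$ has $\binom Ss$ maximal members, and $\Pi_{\mathcal P\cup\mathcal Q}$ has rank at most $2mN$. By Gaussian concentration and a union bound, the event
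$$\mathcal E=\Big\{\max_{\mathcal Q\in\mathcal F}\|\Pi_{\mathcal P\cup\mathcal Q}\epsilon\|\le\Delta\Big\}$$
has probability at least $1-\alpha$.

### A.2. Proof of Theorem 1

For two Gaussian laws with identity covariance and means at distance $d$, every test has maximal error at least $\Phi(-d/2)$. Applying this to pairs in $\Theta(\mu)$ that approach the infimum defining $\kappa$ proves (a).

For (b), inequality (5) with $\mathcal Q=\emptyset$ shows that the columns indexed by any member of $\mathcal F$ are linearly independent. Hence (2) has a minimizer $\hat\theta$.

Put $\Lambda=\lambda\mu$. Since $\kappa\le1$, we have $\Lambda>240\Delta^4$ and $\sigma<\mu/4$. The function $ze^{-z/\sigma}$ decreases for $z\ge\sigma$, so
$$\sum_a\rho(\theta^*_a)\le N\sqrt m/\Lambda\le\Delta^2/2.$$
Let $x=\|X(\hat\theta-\theta^*)\|$. On $\mathcal E$, comparing the criterion at $\hat\theta$ and $\theta^*$ gives
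$$\tfrac12x^2+\sum_a\rho(\hat\theta_a)\le\Delta x+\tfrac12\Delta^2.$$
Thus $x\le3\Delta$ and $\sum_a\rho(\hat\theta_a)\le\Delta^2$. We now exclude small nonzero blocks.

If $\sigma\le|\hat\theta_a|\le\mu/4$, then $\rho(\hat\theta_a)\ge\Lambda^{1/2}/4>\Delta^2$, which is impossible.

If $0<|\hat\theta_a|<\sigma$, then $\rho(\hat\theta_a)\ge\lambda\|\hat\theta_a\|/e$, so $\|\hat\theta_a\|\le e\Delta^2/\lambda$. Also $\|X_a^\top(y-X\hat\theta)\|\le4\sqrt n\Delta$. Deleting this block preserves the constraint and increases the loss by at most
$$\|\hat\theta_a\|\left(4\sqrt n\Delta+\frac{ne\Delta^2}{2\lambda}\right)\le5\sqrt n\Delta\|\hat\theta_a\|<\rho(\hat\theta_a).$$
This contradicts minimality.

Therefore $\hat\theta\in\Theta(\mu/4)$. If its support differed from $\mathcal P$, we would have $x\ge\sqrt n\mu\kappa/4>3\Delta$. ∎

### A.3. Proof of Theorem 2

**Lemma 1:** Let $\kappa>0$ and $K=2s\sqrt m/\kappa$. Let $\mathcal P,\mathcal Q\in\mathcal F$ be distinct with $|\mathcal Q|\le|\mathcal P|$. If $v$ is supported in $\mathcal P\cup\mathcal Q$ and $|v_a|\ge1$ on $\mathcal P\setminus\mathcal Q$, then $\|Zv\|\ge\kappa K^{-(L-1)}$.

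*Proof:* The set $\mathcal P\setminus\mathcal Q$ is nonempty. Suppose that the smallest block $v_a$ with $a\in\mathcal Q\setminus\mathcal P$ has size below one. Then (5) gives $|v_a|\le\|Zv\|/\kappa$. Set this block to zero and remove $a$ from $\mathcal Q$. This multiplies $\|Zv\|$ by at most $1+\sqrt m/\kappa\le K$. Repeat until no such block remains. By (5), the image of the final vector has norm at least $\kappa$. For the original $v$ and $\mathcal Q$ we obtain
$$\|Zv\|\ge\kappa K^{-|\mathcal Q\setminus\mathcal P|}.\tag{6}$$
In the interaction model $|\mathcal Q\setminus\mathcal P|\le N=L-1$, which proves the lemma.

In the additive model, put $d=|\mathcal P\setminus\mathcal Q|$. If $d=1$, then $|\mathcal Q\setminus\mathcal P|\le1\le L-1$ and (6) suffices. Assume that $d\ge2$.

Choose $2s$ terms containing $\mathcal P\cup\mathcal Q$, and order the sizes of the corresponding blocks as $z_1\le\dots\le z_{2s}$. Since $|\mathcal P\cup\mathcal Q|\le s+d$, we have $z_t=0$ for $t\le s-d$. Also $z_{2s-d+1}\ge1$. Define the nondecreasing sequence
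$$F_t=\|Zv\|+\sqrt m\,(z_1+\dots+z_t).$$

Let $0\le t\le s-1$. Deleting the first $t$ blocks leaves a vector whose image has norm at most $F_t$. Cover the remaining terms by two sets of size $s$. Both sets contain the terms in positions $t+1,\dots,2t$, and each contains half of the last $2s-2t$ terms. Applying (5) to these sets gives $\kappa z_{2t+1}\le F_t$.

For $0\le t\le2s-1$, put $t^+=\min(2t+1,2s-1)$. Since $F_t$ is nondecreasing and $0\le t^+-t\le s$, it follows that
$$\kappa z_{t^+}\le F_t,\qquad F_{t^+}\le F_t+s\sqrt m\,z_{t^+}\le KF_t.$$
Start at $t_0=s-d$, where $F_{t_0}=\|Zv\|$, and set $t_{i+1}=t_i^+$. Then
$$t_i=\min\{2^i(s-d+1),\,2s\}-1.$$
We have $2^L(s-d+1)\ge(s+2)(s-d+1)\ge2s-d+2$. Together with $d\ge2$, this gives $t_L\ge2s-d+1$. Hence
$$\kappa\le\kappa z_{t_L}\le F_{t_{L-1}}\le K^{L-1}\|Zv\|.\qquad∎$$

To prove the theorem, work on $\mathcal E$ and suppose that a minimizer $\hat\theta$ has support $\mathcal Q\ne\mathcal P$. With $x=\|X(\hat\theta-\theta^*)\|$, comparison with $\theta^*$ gives
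$$\tfrac12x^2-\Delta x+\Delta^2(|\mathcal Q|-|\mathcal P|)\le0.$$
If $|\mathcal Q|>|\mathcal P|$, the left side is at least $\Delta^2/2$. Otherwise, Lemma 1 applied to $(\hat\theta-\theta^*)/\mu$ gives $x\ge4\Delta\sqrt N$, and the left side is at least $3N\Delta^2$. Both cases are contradictions. ∎

## Web Appendix B: Proof details for the least favorable designs

### B.1. Geometry of the design

In B.1 and B.2, constants depend only on $S$, and not on $h$, $\delta$, $\omega$ or $n$. The columns $Z_b$, $b\in B$, together with $\xi$ are orthonormal.

Define $u_a=\operatorname{sd}(\phi_a)$ for $a\in A$, $u_{b_t}=-hr_t$, and $u_a=0$ for all other terms. Let $u_A$ agree with $u$ on $A$ and vanish elsewhere.

**Lemma 2:** For all sufficiently small $h$, uniformly in $\delta\in(0,1]$ and $0\le\omega\le h^2\delta^2$:

(i) $c\le u_a\le C$ for $a\in A$, $Zu_A=W$, and $Zu=\omega\xi$.

(ii) If $v=\zeta u+w$ with $w_{\{1\}}=0$, then $\|w\|+|\zeta|\omega\le C\|Zv\|$. Every $v$ has a unique decomposition of this form.

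(iii) $|\langle Z_a,W\rangle|\le Ch^2\delta^2$ for $a\in A$.

*Proof:* Write $\phi_a=\phi_a^0+W\psi_a$, where $\phi_a^0$ and $\psi_a$ are fixed functions of $x_2,\dots,x_S$. For $a\in A$ they depend only on $x_2,\dots,x_s$.

We claim that every linear relation among the constant function and the $\phi_a^0$ is a multiple of (3) with $W=0$. In the additive model this is immediate.

In the interaction model, write the relation as $f_0+x_1f_1=0$. Here $f_0$ and $f_1$ are polynomials in $x_2,\dots,x_S$ of degree at most one in each variable, and $f_1$ is affine. Substituting for $x_1$ gives
$$Df_0+(d_0-H-D)f_1=0$$
on the factorial grid. The left side has degree at most two in each variable, and each variable takes three values. The equation is therefore a polynomial identity. Since $D$ is irreducible, it divides $d_0-H$ or $f_1$.

Suppose that $d_0-H=D\ell$. Comparing degrees in each variable shows that $\ell$ is constant, and comparing coefficients of the monomial $x_2$ gives $\ell=0$. This contradicts $E\{(d_0-H)/D\}=1$. Hence $f_1$ is a constant multiple of $D$, and the relation is a multiple of
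$$(1+x_1)D+H-d_0=\sum_{a\in A}\phi_a+1-d_0.$$
This proves the claim.

Since $|A|\ge2$, the claim shows that no $\phi_a^0$ is constant. It also shows that the centered $\phi_a^0$ with $a\ne\{1\}$ are linearly independent. They are orthogonal to $\xi$. Now $\max|W|\le Ch\delta$. By continuity, for small $h$ all standard deviations lie in $[c,C]$, and the matrix with columns $(Z_a)_{a\ne\{1\}}$ and $\xi$ has smallest singular value at least $c$.

Centering (3) gives (i). Then $Zv=Zw+\zeta\omega\xi$ gives (ii). Finally, $W$ is centered and independent of $x_2,\dots,x_s$. For $a\in A$ we therefore have $\langle Z_a,W\rangle=E(W^2)E(\psi_a)/u_a$, which gives (iii). ∎

### B.2. Simultaneous failure of monotone penalties

**Lemma 3:** Put $R=\sqrt{40N}$, and let $h$ be sufficiently small in terms of $S$. Let $\theta^*=g\,u_A$ with $g>0$, and put $\nu=1/(g\sqrt n)$. If
$$10\omega\le\nu\le h^2\delta^2/R,$$
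then, with probability at least $2/5$, no monotone penalty has an estimator with support $A$.

*Proof:* Put $\tilde y=y/(g\sqrt n)=W+\nu\epsilon$ and
$$G(\theta)=\langle Z\theta,\tilde y\rangle-\tfrac12\|Z\theta\|^2.$$
The order $\preceq$ is invariant under scaling. It therefore suffices to find an event on which every $\theta$ with support $A$ admits some $\theta'\preceq\theta$ with $G(\theta')>G(\theta)$. Indeed, $g\theta'$ then has a strictly smaller loss than $g\theta$ and no larger penalty.

*The event.* Let
$$\mathcal E_1=\{\|\Pi_{A\cup B}\epsilon\|\le R\},\qquad\mathcal E_2=\{\|\Pi_B\tilde y\|>\|\Pi_A\tilde y\|\}.$$
Markov's inequality gives $P(\mathcal E_1)\ge19/20$.

By Lemma 2(ii), every null vector of $Z$ is a multiple of $u$. The column spaces $V_A$ and $V_B$ of $Z_A$ and $Z_B$ thus both have dimension $N$. They differ because $Z_{\{2\}}\perp V_B$, so ties in $\mathcal E_2$ have probability zero.

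By the singular value decomposition, there are orthonormal bases $(p_i)$ of $V_A$ and $(q_i)$ of $V_B$ with $\langle p_i,q_j\rangle=0$ for $i\ne j$ and $\langle p_i,q_i\rangle=\gamma_i\in[0,1]$. Let $T$ be the orthogonal map that exchanges each $p_i$ with $q_i$ and fixes $(V_A+V_B)^\perp$. Since $W\in V_A$ and $1-\gamma_i\le1-\gamma_i^2$,
$$\|TW-W\|^2=2\sum_i(1-\gamma_i)\langle W,p_i\rangle^2\le2\operatorname{dist}(W,V_B)^2=2\omega^2.$$
The laws of $\tilde y$ and $T\tilde y$ are therefore within total variation distance $\omega/\nu\le1/10$. The map $T$ reverses the inequality defining $\mathcal E_2$, so $1-P(\mathcal E_2)\le P(\mathcal E_2)+1/10$. Hence $P(\mathcal E_1\cap\mathcal E_2)\ge2/5$. We work on this event.

*Two bounds.* Let $\theta$ have support $A$ and put $M=\|\theta\|_\infty$. Lemma 2(iii) and $\nu R\le h^2\delta^2$ give
$$G(\theta)\le C_1h^2\delta^2M-\tfrac12\|Z\theta\|^2.\tag{7}$$
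Let $\mathbf e_b$ be the coordinate vector of term $b$. If $r_t\ge\delta^2$, $0<z\le hr_t$ and $h\le1/4$, then
$$G(z\mathbf e_{b_t})\ge z(hr_t-h^2\delta^2-z/2)\ge zhr_t/4.\tag{8}$$
Suppose that no $\theta'\preceq\theta$ has $G(\theta')>G(\theta)$. We derive a contradiction in four steps, each valid for small $h$.

*Step 1: $M>h\delta^2$.* Take $b=b_N$ if a largest entry of $\theta$ is a main effect, and $b=b_{N-1}$ otherwise. Then $M\mathbf e_b\preceq\theta$. If $M\le h\delta^2$, (7) and (8) give
$$G(M\mathbf e_b)\ge Mh\delta^2/4>C_1h^2\delta^2M\ge G(\theta),$$
contrary to our assumption.

*Step 2: $\min_{a\in A}|\theta_a|\ge c_1M$.* Since $0\preceq\theta$, we have $G(\theta)\ge0$. By (7) and Step 1, $\|Z\theta\|^2\le2C_1hM^2$. Lemma 2(ii) then gives $\theta=\zeta u+w$ with $\|w\|\le C\sqrt hM$. As $c\le u_a\le C$ on $A$, we obtain first $|\zeta|\ge cM$ and then the assertion.

*Step 3: $M\ge1/(4C_1)$.* Put $z=\min(c_1M,h\delta)$. By Step 2, $z\mathbf e_{b_N}\preceq\theta$. Hence (7) and (8) give $z\le4C_1h\delta M<c_1M$. It follows that $z=h\delta$, and the same inequality gives the assertion.

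*Step 4.* Let $\theta'$ be the least squares fit of $\tilde y$ on $B$. Its entries satisfy
$$|\theta'_b|=|\langle Z_b,\tilde y\rangle|\le2h\le c_1/(4C_1)\le\min_{a\in A}|\theta_a|.$$
Exchanging the exposures $j$ and $s+j$ for all $j\le s$ shows that $\theta'\preceq\theta$. On $\mathcal E_2$, however,
$$G(\theta')=\tfrac12\|\Pi_B\tilde y\|^2>\tfrac12\|\Pi_A\tilde y\|^2\ge G(\theta).\qquad∎$$

### B.3. Proof of Theorem 3

Fix $h$, depending only on $S$, small enough for Lemmas 2 and 3 and such that $h\le\min_{a\in A}u_a$. Set
$$\nu=h^2\delta^L/R,\qquad\omega=\nu/10,\qquad g=1/(\nu\sqrt n).$$
Since $L\ge2$, Lemma 3 applies. By Lemma 2(i), $g\,u_A\in\Theta(\mu)$ whenever $n\mu^2\le c\delta^{-2L}$. This proves (b).

The eigenvalue bounds follow from $\|Zu\|=\omega$ and from $\|v\|\le C\|Zv\|/\omega$, a consequence of Lemma 2(ii). Comparing a multiple of $u_A$ with zero gives $\kappa\le C\|W\|\le C\delta$.

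It remains to prove that $\kappa\ge c\delta$. Let $\mathcal P,\mathcal Q\in\mathcal F$ be distinct. Let $v$ be supported in $\mathcal P\cup\mathcal Q$ with $|v_a|\ge1$ on $\mathcal P\triangle\mathcal Q$, and write $v=\zeta u+w$ as in Lemma 2(ii). We show that, for a small constant $c_2\le1/2$,
$$\|w\|\ge c_2\delta\quad\text{or}\quad|\zeta|hr_1\ge1/2.\tag{9}$$
Since $r_1=\delta^{L-1}$, either alternative gives $\|Zv\|\ge c\delta$ by Lemma 2(ii).

Assume that $\|w\|<c_2\delta$. Then
$$|\zeta u_a|\ge\tfrac12\ \text{ for }a\in\mathcal P\triangle\mathcal Q,\qquad|\zeta u_a|<c_2\delta\le\tfrac\delta2\ \text{ for }a\notin\mathcal P\cup\mathcal Q.\tag{10}$$
The first statement gives $|\zeta|\ge c$. For small $c_2$, the second then shows that every term with $|u_a|\ge h\delta$ lies in $\mathcal P\cup\mathcal Q$. This includes all of $A$ and every $b_t$ with $r_t=\delta$.

*Interaction model.* One of $\mathcal P$ and $\mathcal Q$ involves all the exposures $1,\dots,s$. Otherwise $\mathcal P$ would miss some $j\le s$ and $\mathcal Q$ some $k\le s$, and the term $\{j\}\cup\{k\}\in A$ would lie in neither set. The set that involves all of $1,\dots,s$ can involve no other exposure, so no term of $B$ lies in $\mathcal P\cap\mathcal Q$.

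By (10), each number $|\zeta|hr_t$ is therefore at least $1/2$ or less than $\delta/2$. The first alternative holds for $t=N$, because $b_N\in\mathcal P\cup\mathcal Q$. Since $r_{t-1}=\delta r_t$, downward induction gives it for $t=1$.

*Additive model.* We first note that
$$r_t\ne\delta\quad\Longrightarrow\quad2t+1\le s\ \text{ and }\ r_t=\delta r_{2t+1}.\tag{11}$$
Indeed, $r_t\ne\delta$ forces $\lfloor\log_2t\rfloor\le L-3$, so $2t+1\le2^{L-1}-1\le s$. Moreover, $\lfloor\log_2(2t+1)\rfloor=\lfloor\log_2t\rfloor+1$.

Let $k$ be the number of terms of $A\cup B$ outside $\mathcal P\cup\mathcal Q$. Since $|\mathcal P|+|\mathcal Q|\le2s=|A\cup B|$, at most $k$ terms of $A\cup B$ lie in $\mathcal P\cap\mathcal Q$.

Suppose that $k\ge1$. All $k$ missing terms belong to $B$, so one of them is $b_t$ with $t\ge k$. It has $r_t\ne\delta$, so (11) applies. At most $2k\le2t$ of the terms $b_1,\dots,b_{2t+1}$ lie outside $\mathcal P\triangle\mathcal Q$. At least one therefore lies inside, and (10) gives $|\zeta|hr_{2t+1}\ge1/2$. By (11), $|\zeta|hr_t\ge\delta/2$, which contradicts (10) for the missing term $b_t$.

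Hence $k=0$ and $b_1\in\mathcal P\triangle\mathcal Q$. Now (10) gives (9). ∎

### B.4. Proof of Theorem 4

Keep $h$ as in B.3, and take $\omega=0$ and $\theta^*=u_A$. The Gram matrix is singular because $Zu=0$. For fixed $\delta$, Lemma 3 with $g=1$ proves (b).

Put $\beta^*_j=u_{\{j\}}$ and $\eta^*_{jk}=u_{\{j,k\}}/(u_{\{j\}}u_{\{k\}})$ for indices at most $s$, and set all other parameters to zero. By Lemma 2(i), there are $\mu_0$ and $U_0$, independent of $\delta$, such that $\|(\beta^*,\eta^*)\|\le U_0$ and all nonzero entries of $\beta^*$, $\eta^*$ and $\theta^*$ are at least $\mu_0$.

For large $n$, the penalty satisfies
$$\rho(z)\le\frac{\mu_0}{\lambda}\ \ (|z|\ge\mu_0),\qquad\rho(z)\ge\frac{\mu_0\sqrt\lambda}{4}\ \ \Big(\sigma\le|z|\le\frac{\mu_0}4\Big),\qquad\rho(z)\ge\frac{\lambda|z|}{e}\ \ (|z|\le\sigma).\tag{12}$$
Minimizers exist by compactness, and the bounds below hold uniformly over them. Comparison with $(\beta^*,\eta^*)$, as in A.2, shows that $\|X(\hat\theta-\theta^*)\|$ and the total penalty are both $O_p(1)$.

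Write $\hat\theta-\theta^*=\zeta u+w$. Lemma 2(ii) gives $\|w\|=O_p(n^{-1/2})$. Also $|\zeta|u_{\{1\}}=|\hat\beta_1-\beta_1^*|\le2U$. Thus, for $j>s$,
$$|\hat\beta_j|\le CUh\delta+O_p(n^{-1/2}).$$
Fix $\delta$ so that $CUh\delta\le\mu_0/8$. By (12), $|\hat\beta_j|<\sigma$ with probability tending to one, and $\hat\beta_j=O_p(1/\lambda)$.

Since $\hat\beta_{s+1}=-\zeta h\delta+w_{\{s+1\}}$, we obtain $\zeta=O_p(n^{-1/2})$. Hence $\hat\theta\to\theta^*$ in probability, and all terms of $A$ are selected with probability tending to one.

Finally, suppose that $\hat\beta_j\ne0$ for some $j>s$. Setting it to zero keeps the parameter in the ball and changes $\hat\theta$ by at most $C_U|\hat\beta_j|$ in norm. The projection of the residual onto the column space of $X$ has norm $O_p(1)$. The loss therefore increases by at most
$$O_p(\sqrt n)|\hat\beta_j|+O(n)\hat\beta_j^2=O_p(\sqrt n)|\hat\beta_j|.$$
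The penalty decreases by at least $\lambda|\hat\beta_j|/e$. Since $\lambda/\sqrt n\to\infty$, this contradicts minimality with probability tending to one.

Every term outside $A$ involves an exposure $j>s$, so all such terms vanish with probability tending to one. This proves (a). ∎
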